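# The critical Wasserstein radius for chance-constrained Markov decision processes with a log-concave nominal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted Markov decision process with known transition probabilities and a random reward vector. The controller maximizes the return that is guaranteed with probability $1-\epsilon$ for every reward distribution in a 1-Wasserstein ball, with no restriction on the support. Convex reformulations are known when the centre of the ball is elliptical and the transport norm matches its covariance. We allow the Euclidean norm and any log-concave centre, given by its mean, its covariance and a sampler. Let $\kappa$ be the radius of the ball relative to the standard deviation of the return, minimized over policies. If $\epsilon\le 1/10$ and $\kappa\ge 33\epsilon^2$, the problem is exactly a one-parameter family of convex programs, and it has a fully polynomial randomized approximation scheme with additive error. For every fixed $\epsilon\le 1/2$, the condition $\kappa\ge\sqrt3\,\epsilon^2$ gives a polynomial-time randomized approximation scheme. This second result uses the recent proof of the Kannan–Lovász–Simonovits conjecture. If $\sqrt3$ is replaced by any smaller constant, approximation becomes NP-hard, even with two actions per state. Thus a small amount of Wasserstein ambiguity makes a hard chance constraint tractable.

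***Keywords -*** Markov decision processes, Distributionally robust chance constraints, Wasserstein distance, Log-concave distributions, Convex optimization, Approximation schemes

## 1 Introduction

A finite discounted Markov decision process (MDP) is specified by a state space $S$, action sets $A(s)$, transition probabilities $p(s,a,s')$, an initial distribution $\gamma$ and a discount factor $\alpha\in(0,1)$. Let $n\ge2$ be the number of state-action pairs. The normalized discounted return of a policy is $\rho^TR$, where $R\in\mathbb R^n$ is the reward vector and $\rho$ is the occupation measure of the policy. The occupation measures of history dependent policies are the probability vectors in the polytope
$$
\mathcal Q=\Big\{\rho\ge0 \;\Big|\; \sum_{a}\rho(s',a)-\alpha\sum_{s,a}p(s,a,s')\rho(s,a)=(1-\alpha)\gamma(s'),\ \forall\, s'\in S\Big\},
$$
and each of them is attained by a stationary policy [2].

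When the rewards are random, Delage and Mannor [7] proposed to maximize a quantile of the return. For normal rewards this is a second-order cone program (SOCP). Nguyen, Lisser and Singh [21] introduced the distributionally robust chance-constrained MDP (DRCCMDP), in which the reward distribution is only known to lie in an uncertainty set. They obtained an SOCP for $\phi$-divergence balls around a normal distribution. For Wasserstein balls around an empirical distribution they obtained mixed-integer and biconvex programs. Mixed-integer formulations for general chance constraints over such balls appear in [6, 25], and these problems are NP-hard [26].

For a Wasserstein ball around a continuous distribution, the strongest convexity results that we know are those of Shen and Jiang [23]. If the random vector multiplies the decision, as it does here, they need a normal or radial nominal distribution and the matching Mahalanobis norm. They treat general log-concave distributions only under right-hand side uncertainty. Ruan, Chen and Ho [22] give the corresponding SOCP for MDPs. Without ambiguity, a linear chance constraint with risk at most $1/2$ is convex for *symmetric* log-concave distributions [17], by a theorem of Meyer and Reisner [20]. None of these results covers skewed rewards, such as those produced by exponential, gamma or truncated normal costs.

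In this paper the nominal distribution is an arbitrary log-concave distribution, and the distributions in the ball have unrestricted support. The complexity of the problem is governed by the risk level $\epsilon$ and the relative radius $\kappa$ defined in (2). Our contributions are the following.

1. For $\epsilon\le1/10$ and $\kappa\ge33\epsilon^2$, the DRCCMDP is equivalent to a family of convex programs indexed by one scalar (Theorem 1). This gives a fully polynomial randomized approximation scheme (Theorem 2).
2. For fixed $\epsilon\le1/2$ and $\kappa\ge\sqrt3\epsilon^2$, there is a polynomial-time randomized approximation scheme (Theorem 3). Both schemes have an additive error in the objective, and neither relaxes the risk level or the radius.
3. For fixed $\epsilon\le 1/2$ and any $\kappa_0<\sqrt3\epsilon^2$, approximation is NP-hard on the instances with $\kappa\ge\kappa_0$ (Theorem 4). So $\sqrt3\epsilon^2$ is the exact threshold, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

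The convexity proof rewrites the Wasserstein constraint as an ordinary chance constraint with added uniform noise. This is a probabilistic reading of the ramp-loss formulation in [13]. We then control the second derivative of a quantile, computed in [12], by a planar transport inequality. Theorem 3 uses the Kannan–Lovász–Simonovits (KLS) inequality, proved in 2026 by Bizeul, Klartag and Lehec [4] and by Song and Zhang; see also [3]. The other three theorems do not use it.

Section 2 sets up the model. Section 3 contains the convex reformulation and Section 4 determines the critical radius. Section 5 discusses machine replacement, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 DRCCMDP with a log-concave nominal distribution

Let $\nu$ have a log-concave density on $\mathbb R^n$, with mean $\mu$ and covariance matrix $\Sigma\succ0$. Put $\sigma(\rho)=\|\Sigma^{1/2}\rho\|$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Let $W_1$ be the Wasserstein distance of order one. For $\theta>0$ and a rational $\epsilon\in(0,1/2]$, the DRCCMDP is
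$$
\begin{aligned}
y^*=\ &\max\ y\\
\text{s.t. }\ &\text{(i)}\ \ \sup_{W_1(\nu',\nu)\le\theta}\mathbb P_{\nu'}(\rho^T\hat R\le y)\le\epsilon,\\
&\text{(ii)}\ \ \rho\in\mathcal Q ,
\end{aligned}\tag{1}
$$
where $\nu'$ ranges over distributions on $\mathbb R^n$. Everywhere else, $\hat R$ has distribution $\nu$. The *relative radius* is
$$
\kappa=\min_{\rho\in\mathcal Q}\frac{\theta\|\rho\|}{\sigma(\rho)}\ \ge\ \frac{\theta}{\|\Sigma\|^{1/2}}. \tag{2}
$$

**Definition 1.** Fix an optimal occupation measure $\rho^*$. A pair $(\rho,y)$ is *$\delta$-optimal* if it is feasible for (1) and $y\ge y^*-\delta\theta\|\rho^*\|$.

An algorithm receives the MDP, $\theta$, $\mu$ and $\Sigma$ as rational data, and it may draw independent samples from $\nu$. It must succeed with probability at least $2/3$. We ignore the exponentially small errors that come from rounding samples, taking square roots and solving explicit conic programs, since our tolerances absorb them.

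Throughout, $U$ is uniform on $[0,1]$ and $G$ is standard normal, each independent of everything else. We write $F_Y$ for the distribution function of $Y$ and $q_u(Y)$ for its lower $u$-quantile. Log-concavity is preserved by products, affine images, conditioning on convex sets and weak limits, where point masses count as log-concave. A real random variable $Y$ with log-concave density $f$ and standard deviation $\sigma$ has the following properties; see [19, Section 5] and [5].

* **(F1)** $F_Y$ and $1-F_Y$ are log-concave, and $1/e\le F_Y(\mathbb EY)\le1-1/e$.
* **(F2)** The function $u\mapsto f(q_u)$ is concave, and $f(q_{1/2})\ge1/(\sqrt{12}\,\sigma)$. Hence $f(q_u)\ge u/(\sqrt3\,\sigma)$ for $u\le1/2$.
* **(F3)** $\mathbb P(|Y-\mathbb EY|\ge t\sigma)\le e^{1-t}$. Hence the expected $W_1$ error of the empirical distribution of $m$ samples is $O(\sigma/\sqrt m)$.

For an integrable $Y$, define
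$$
B_Y(y)=\int_y^\infty(\epsilon-F_Y(t))_+\,dt .
$$
This function decreases continuously and strictly from $+\infty$ to $0$ on $(-\infty,q_\epsilon(Y)]$, and it vanishes afterwards. For $r>0$, let $v(Y,r)$ be the solution $y$ of $B_Y(y)=r$. Then $v$ is decreasing in $r$, and $v(a+cY,cr)=a+c\,v(Y,r)$ for $c>0$. Since $|B_Y-B_{Y'}|\le W_1(Y,Y')$, the function $v$ is jointly continuous in $r$ and in the distribution of $Y$ with respect to $W_1$.

Part (a) of the next lemma is known [23, 25]. It also shows that the maximum in (1) is attained.

**Lemma 1.** *Let $\rho\in\mathcal Q$, $Y=\rho^T\hat R$ and $r=\theta\|\rho\|$.*

*(a) Constraint (i) of (1) holds if and only if $y\le v(Y,r)$.*

*(b) If $\tau\in(0,\epsilon)$ and $(\epsilon-\tau)l\ge r$, then $q_\tau(Y-lU)\le v(Y,r)$. Equality holds for $l=q_\epsilon(Y)-v(Y,r)$ and $\tau=\epsilon-r/l$, and this $\tau$ lies in $(0,\epsilon)$.*

*Proof.* By Wasserstein duality ([11], see [21, Lemma 3]), the supremum in (i) equals
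$$
\min_{\lambda\ge0}\Big\{\lambda\theta+\mathbb E\big(1-\lambda(Y-y)_+/\|\rho\|\big)_+\Big\}.
$$
The value at $\lambda=0$ is $1$. For $\lambda=\|\rho\|/l$ with $l>0$, the value is $r/l+\mathbb P(Y-lU\le y)$. So (i) holds if and only if some $l>0$ satisfies
$$
r\le l\big(\epsilon-\mathbb P(Y-lU\le y)\big)=\int_y^{y+l}(\epsilon-F_Y(t))\,dt. \tag{3}
$$
Such an $l$ exists exactly when $B_Y(y)\ge r$, which proves (a).

Under the hypothesis of (b), $y=q_\tau(Y-lU)$ satisfies (3), so $y\le v(Y,r)$. For $y=v(Y,r)$ and $l=q_\epsilon(Y)-y$, (3) is an equality. Thus $\mathbb P(Y-lU\le y)=\epsilon-r/l$. This probability is positive because $F_Y$ is continuous and $F_Y(y+l)=\epsilon$. A log-concave distribution function is strictly increasing where it lies in $(0,1)$, so $y=q_\tau(Y-lU)$. ∎

## 3 Convex reformulation

### 3.1 A one-parameter family of convex programs

In this section $\epsilon\le1/10$. The tail mean
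$$
C(\rho)=\frac1{e\epsilon}\int_0^{e\epsilon}q_u(\rho^T\hat R)\,du
$$
is concave in $\rho$, because it is the minimum of $\mathbb E[w\,\rho^T\hat R]$ over random weights with $0\le w\le1/(e\epsilon)$ and $\mathbb Ew=1$. For $\rho\ne0$, apply (F1) to $\rho^T\hat R$ conditioned on its lower tail of mass $e\epsilon$. This gives
$$
\epsilon\le\mathbb P\big(\rho^T\hat R\le C(\rho)\big)\le(e-1)\epsilon. \tag{4}
$$
For $\tau\in(0,\epsilon)$ and $l>0$, define
$$
H_\tau(\rho,l)=\min\big\{q_\tau(\rho^T\hat R-lU),\ C(\rho)-l\big\}.
$$

**Theorem 1.** *Let $\epsilon\le1/10$. For every $\tau\in(0,\epsilon)$, the function $H_\tau$ is concave on the convex cone*
$$
\mathcal C=\{(\rho,l)\in\mathbb R^n\times(0,\infty)\mid l\ge32\epsilon\,\sigma(\rho)\}.
$$
*If $\kappa\ge33\epsilon^2$, then each problem*
$$
\begin{aligned}
&\max\ H_\tau(\rho,l)\\
\text{s.t. }\ &\text{(i)}\ \ \theta\|\rho\|\le(\epsilon-\tau)\,l,\\
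&\text{(ii)}\ \ \rho\in\mathcal Q
\end{aligned}\tag{5}
$$
*is a convex program. A pair $(\rho,y)$ is feasible for (1) if and only if $y\le H_\tau(\rho,l)$ for some $\tau\in(0,\epsilon)$ and some $l$ such that $(\rho,l)$ is feasible for (5). In particular, $y^*$ is the maximum over $\tau$ of the optimal value of (5).*

The proof rests on the following inequality, which is proved in Appendix A.

**Lemma 2.** *Let $f$ be a positive, smooth, log-concave probability density on $\mathbb R^2$ such that $\nabla\ln f$ is Lipschitz. Let $g(t)=\int f(t,z)\,dz$. Suppose that*
$$
\int z f(0,z)\,dz=0,\qquad\int z^2\,\partial_tf(0,z)\,dz\le0. \tag{6}
$$
*Then $g(b)\le2e(e-2)\,g(0)$ for every $b>0$.*

*Proof of Theorem 1.* The description of the feasible set follows from Lemma 1. Indeed, in the equality case of Lemma 1(b), we have $v(Y,r)+l=q_\epsilon(Y)\le C(\rho)$ by (4), so $H_\tau(\rho,l)=v(Y,r)$. If $\kappa\ge33\epsilon^2$, every feasible point of (5) has $l\ge\theta\|\rho\|/\epsilon\ge33\epsilon\sigma(\rho)$, and so lies in $\mathcal C$. It remains to prove concavity.

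Let $(\rho_i,l_i)\in\mathcal C$ and $y_i\le H_\tau(\rho_i,l_i)$ for $i=0,1$. Let $(\rho_s,l_s,y_s)$, $0\le s\le1$, be the linear interpolation. We must show that $y_s\le H_\tau(\rho_s,l_s)$. Since $H_\tau$ is continuous and $n\ge2$, we may assume that $\rho_s\neq0$ for all $s$.

Put $\xi=(\hat R,-U)$ and $a_s=(\rho_s,l_s)$. The vector $\xi$ is log-concave, and $a_s^T\xi$ has the density
$$
g_s(t)=\frac1{l_s}\,\mathbb P(t\le\rho_s^T\hat R\le t+l_s).
$$
This density is bounded and jointly continuous in $(s,t)$. Concavity of $C$ gives $y_s+l_s\le C(\rho_s)$. Hence, by (4),
$$
g_s(t)\le(e-1)\epsilon/l_s\qquad\text{for all }t\le y_s. \tag{7}
$$

It is enough to show that $\psi(s)=\mathbb P(a_s^T\xi\le y_s)$ never exceeds $\max\{\psi(0),\psi(1)\}$, which is at most $\tau$. Suppose that it does. Then $a_0$ and $a_1$ are linearly independent, since otherwise $\psi$ is monotone.

Let $\xi_\eta$ be $\xi$ plus an independent $N(0,\eta^2I)$ vector, and let $\psi_\eta(s)=\mathbb P(a_s^T\xi_\eta\le y_s)$. For small $\eta>0$, the function $\psi_\eta$ has a maximum at an interior point $s_\eta$. Let $f$ be the joint density of
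$$
a_{s_\eta}^T\xi_\eta-y_{s_\eta}\qquad\text{and}\qquad(a_1-a_0)^T\xi_\eta-(y_1-y_0).
$$
It is the convolution of a log-concave distribution with a nondegenerate normal distribution. So it is positive, smooth and log-concave, and $\ln f$ has a bounded Hessian. We have
$$
\psi_\eta(s_\eta+u)=\int\!\!\int_{-\infty}^{-uz}f(t,z)\,dt\,dz .
$$
Both $f$ and $\nabla f$ decay exponentially, so we may differentiate twice in $u$. The conditions $\psi_\eta'(s_\eta)=0$ and $\psi_\eta''(s_\eta)\le0$ are exactly (6).

Lemma 2 therefore applies to the marginal
$$
g(t)=\mathbb E\,g_{s_\eta}\big(y_{s_\eta}+t+\eta\|a_{s_\eta}\|G\big).
$$
Let $\eta\to0$ along a sequence for which $s_\eta$ converges to some $s$. We obtain $g_s(y_s+b)\le2e(e-2)g_s(y_s)$ for all $b>0$. Together with (7), this gives
$$
\sup_t g_s(t)\le K\epsilon/l_s,\qquad K=2e(e-2)(e-1),\qquad K^2<45.1 .
$$
On the other hand, $a_s^T\xi$ has variance $\sigma(\rho_s)^2+l_s^2/12$. By (F2), $\sup_t g_s(t)\ge(12\sigma(\rho_s)^2+l_s^2)^{-1/2}$. Since $(\rho_s,l_s)\in\mathcal C$, we get
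$$
1\le K^2\Big(\frac{12\epsilon^2\sigma(\rho_s)^2}{l_s^2}+\epsilon^2\Big)\le45.1\Big(\frac{12}{32^2}+\frac1{100}\Big)<1,
$$
which is a contradiction. ∎

**Remark 1.** The same proof works for any compact convex set of nonzero decisions in place of $\mathcal Q$. It also works for any transport norm, with the dual norm in (2) and (5). For the Mahalanobis norm used in [23], the hypothesis on the radius is simply $\theta\ge33\epsilon^2$. We do not claim that the union over $\tau$ of the convex pieces is convex.

### 3.2 A fully polynomial approximation scheme

**Theorem 2.** *If $\epsilon\le1/10$ and $\kappa\ge33\epsilon^2$, a $\delta$-optimal solution of (1) can be computed in randomized time polynomial in the input length, $1/\epsilon$ and $1/\delta$.*

*Proof.* Assume $\delta\le1$, and rescale the rewards so that $\theta=1$. Note that $n^{-1/2}\le\|\rho\|\le1$ on $\mathcal Q$. In this proof, a polynomial bound means a bound polynomial in $n$, $1/\epsilon$ and $1/\delta$.

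*Step 1: a grid for $\tau$.* Let $Y=\rho^{*T}\hat R$ and $r=\|\rho^*\|$. Let $(l^*,\tau^*)$ be the pair that gives equality in Lemma 1(b). We have $r=B_Y(y^*)\ge\frac\epsilon2(q_{\epsilon/2}(Y)-y^*)$. Also $q_\epsilon(Y)-q_{\epsilon/2}(Y)\le2\sigma(\rho^*)$ by (F2). Thus
$$
l^*\le 2r/\epsilon+2\sigma(\rho^*)\le r/\epsilon^2,
$$
and so $\epsilon-\tau^*\ge\epsilon^2$. Round $\tau^*$ up to a multiple $\tau$ of $\delta\epsilon^4/4$. Then $\epsilon-\tau\ge\epsilon^2/2$, and $l=r/(\epsilon-\tau)$ satisfies $l\le2/\epsilon^2$ and $0\le l-l^*\le\delta r/2$. The function $H_\tau$ is nondecreasing in $\tau$ and $1$-Lipschitz in $l$. Hence
$$
H_\tau(\rho^*,l)\ge y^*-\delta r/2 .
$$
It therefore suffices, for each grid point $\tau\in(0,\epsilon-\epsilon^2/2]$, to solve (5) with the extra constraint $l\le2/\epsilon^2$ to inverse polynomial accuracy.

*Step 2: solving (5).* Use the coordinates $z=(x,l)$ with $x=\Sigma^{1/2}\rho$, and put $J(z)=H_\tau(\rho,l)-\mu^T\rho$. On the feasible set we have $l\ge33\epsilon\|x\|$ and $n^{-1/2}\le l\le2/\epsilon^2$. So this set has polynomial diameter $D$, and its neighbourhood of radius $1/(200\sqrt n)$ lies in $\mathcal C$.

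On that neighbourhood $J$ is concave by Theorem 1, and polynomially bounded by (F3). It therefore has a polynomial Lipschitz constant on the neighbourhood of half that radius. By (F2) and (F3), empirical quantiles and tail means from polynomially many samples estimate $J(z)$ with any inverse polynomial error and failure probability.

Let $J_b$ be the average of $J$ over a ball of inverse polynomial radius $b$. It is concave and uniformly close to $J$. Its gradient is
$$
\nabla J_b(z)=\frac{n+1}b\,\mathbb E[J(z+b\omega)\,\omega],
$$
where $\omega$ is uniform on the unit sphere [9]. This gradient has a polynomial Lipschitz constant $L$, and sampling estimates it with any inverse polynomial error $\eta$.

Apply the Frank–Wolfe method to $\mu^T\rho+J_b$. After $k$ steps the error is $O(LD^2/k+\eta D)$ [10], and each step is an SOCP. So polynomially many steps suffice. For each grid point, let $y$ be the estimated value of $H_\tau$ at the last iterate, minus the error bound of the estimate. These pairs $(\rho,y)$ are feasible by Theorem 1, and the best one is $\delta$-optimal. ∎

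## 4 The critical radius

In this section $\epsilon\in(0,1/2]$ is fixed, and $\kappa_c=\sqrt3\,\epsilon^2$.

### 4.1 DRCCMDP at or above the critical radius

**Theorem 3.** *For every fixed $\epsilon\in(0,1/2]$ and $\delta>0$, there is a randomized polynomial-time algorithm that computes a $\delta$-optimal solution of (1) whenever $\kappa\ge\sqrt3\,\epsilon^2$.*

We need three lemmas. The first explains the value of $\kappa_c$: from this radius on, adding normal noise to the return cannot improve its guaranteed value.

**Lemma 3.** *Let $Y$ be log-concave, let $t\ge0$, and suppose that $\operatorname{Var}Y+t^2\le1$. Then $v(Y+tG,\kappa_c)\le v(Y,\kappa_c)$.*

*Proof.* For $0<s\le t^2$, the variable $Y_s=Y+\sqrt sG$ has a smooth positive log-concave density $f_s$. Its distribution function satisfies $\partial_sF_s=f_s'/2$. Write $y=v(Y_s,\kappa_c)$ and $q=q_\epsilon(Y_s)$, so that $y<q$. Implicit differentiation of $\int_y^q(\epsilon-F_s)=\kappa_c$ gives
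$$
\frac{dy}{ds}=\frac{f_s(y)-f_s(q)}{2(\epsilon-F_s(y))}.
$$
Suppose that $f_s(y)>f_s(q)$. By log-concavity, $f_s\ge f_s(q)$ on $[y,q]$ and $f_s\le f_s(q)$ on $[q,\infty)$. The median lies in $[q,\infty)$, so $f_s(q)\ge1/\sqrt{12}$ by (F2). Therefore
$$
\kappa_c\le\int_y^q(\epsilon-F_s)\frac{f_s}{f_s(q)}=\frac{(\epsilon-F_s(y))^2}{2f_s(q)}<\sqrt3\,\epsilon^2,
$$
which is false. Hence $dy/ds\le0$, and continuity at $s=0$ completes the proof. ∎

**Lemma 4.** *For every $\delta'>0$ there are an integer $k\ge3$ and $\eta\in(0,1]$ with the following property. Let $Y$ and $Y^*$ be centred log-concave variables with standard deviations $\sigma$ and $\sigma^*$, where $\sigma^*\le1$ and $\sigma\le\sigma^*+\eta$. If their cumulants of orders $3,\dots,k$ differ by at most $\eta$, then*
$$
v(Y,\kappa_c)\ge v\big(Y^*,\kappa_c/(1+\eta)\big)-\delta' .
$$

*Proof.* Let $\mathcal L$ be the set of centred log-concave distributions with standard deviation at most $2$. By (F3), $\mathcal L$ is compact in $W_1$, and every moment is continuous on it.

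If the lemma fails, take counterexamples with $k\to\infty$ and $\eta\to0$, and pass to limits $Y$ and $Y^*$. They satisfy $\operatorname{Var}Y\le\operatorname{Var}Y^*\le1$, and their cumulants of order at least $3$ agree. By continuity, $v(Y,\kappa_c)\le v(Y^*,\kappa_c)-\delta'$.

Put $t^2=\operatorname{Var}Y^*-\operatorname{Var}Y$. Then $Y+tG$ and $Y^*$ have the same moments. Their tails are exponential, so they have the same distribution. This contradicts Lemma 3. ∎

Let $X=\Sigma^{-1/2}(\hat R-\mu)$, which is log-concave with mean zero and identity covariance. The KLS inequality [4, Theorem 1.1] states that every such vector satisfies
$$
\operatorname{Var}\varphi(X)\le C_P\,\mathbb E\|\nabla\varphi(X)\|^2 \tag{8}
$$
for all locally Lipschitz, square-integrable $\varphi$, where $C_P\ge1$ is a universal constant.

Let $T_m$ be the $m$th cumulant tensor of $X$, so that $T_m(x,\dots,x)$ is the $m$th cumulant of $x^TX$. For $m\ge3$, regard the contraction $T_m(x,\cdot)$ as an $n\times n^{m-2}$ matrix. Define the seminorm
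$$
N_k(x)=\max_{3\le m\le k}\|T_m(x,\cdot)\|.
$$

**Lemma 5.** *If $\Gamma$ is a standard normal vector in $\mathbb R^n$, then $\mathbb EN_k(\Gamma)\le k!\,C_P^{k/2}\sqrt{2k\ln n}$.*

We prove this lemma in Appendix B. The case $k=3$ goes back to Eldan [8], and iterating a Poincaré inequality to bound tensors is an idea from [16]. The random covering in the next proof is the usual argument for the dual Sudakov inequality [18, Section 3.3].

*Proof of Theorem 3.* Take $k$ and $\eta$ from Lemma 4 with $\delta'=\delta\kappa_c/6$. Put $\eta'=\eta/(5k2^k)$.

*Step 1: estimation.* The tensors $T_3,\dots,T_k$ have polynomially many entries. Each entry is a fixed polynomial in moments of the coordinates of $X$. By (F3), polynomially many samples give estimated tensors whose seminorm $\hat N$ satisfies
$$
|\hat N(x)-N_k(x)|\le\eta'\|x\|/\sqrt n\qquad\text{for all }x,
$$
with probability at least $9/10$. Assume that this holds. By Lemma 5, $\mathbb E\hat N(\Gamma)\le L\eta'/2$ for a known number $L=O(\sqrt{\ln n})$.

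*Step 2: random centres.* The set $\mathcal B=\{\hat N\le L\eta'\}$ is symmetric. By Markov's inequality it has Gaussian measure at least $1/2$. For any fixed $x^*$ with $\|x^*\|\le1$,
$$
\mathbb P(\Gamma-Lx^*\in\mathcal B)=e^{-L^2\|x^*\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal B}(\Gamma)\cosh(L\,\Gamma^Tx^*)\big]\ge\tfrac12e^{-L^2/2}.
$$
Draw $\lceil10e^{L^2/2}\rceil=n^{O(1)}$ independent copies $c$ of $\Gamma/L$. With probability at least $9/10$, one of them satisfies $\hat N(x^*-c)\le\eta'$.

*Step 3: candidates.* Let $w$ range over the numbers $\theta(1+\eta)^{-j}\ge\theta/\sqrt n$, for $j=0,1,\dots$. Let $s$ range over the multiples of $\eta$ in $[0,2]$. Put $x_w(\rho)=\kappa_c\Sigma^{1/2}\rho/w$, so that
$$
\rho^T\hat R=\mu^T\rho+(w/\kappa_c)\,x_w(\rho)^TX .
$$
For every triple $(w,s,c)$, solve the semidefinite program
$$
\begin{aligned}
&\max\ \mu^T\rho\\
\text{s.t. }\ &\text{(i)}\ \ \theta\|\rho\|\le w,\quad\|x_w(\rho)\|\le s,\\
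&\text{(ii)}\ \ \hat N(x_w(\rho)-c)\le\eta',\\
&\text{(iii)}\ \ \rho\in\mathcal Q .
\end{aligned}\tag{9}
$$
If it has a solution $\rho$, compute the empirical estimate $\hat v$ of $v(x_w(\rho)^TX,\kappa_c)$ from fresh samples. By (F3), the continuity of $v$ and the compactness of $\mathcal L$, polynomially many samples make all these estimates accurate to within $\delta'$, with probability at least $9/10$. Set
$$
y=\mu^T\rho+(w/\kappa_c)(\hat v-\delta').
$$
Since $\theta\|\rho\|\le w$, the pair $(\rho,y)$ is feasible for (1) by Lemma 1(a). Return the pair with the largest $y$.

*Step 4: one candidate is good.* Choose $w$ with $\theta\|\rho^*\|\le w\le(1+\eta)\theta\|\rho^*\|$. Since $\kappa\ge\kappa_c$, the vector $x^*=x_w(\rho^*)$ has norm at most $1$. Choose $s\in[\|x^*\|,\|x^*\|+\eta]$, and choose $c$ as in Step 2.

Then $\rho^*$ is feasible for (9). The solution $\rho$ and the vector $x=x_w(\rho)$ therefore satisfy
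$$
\mu^T\rho\ge\mu^T\rho^*,\qquad\|x\|\le\|x^*\|+\eta,\qquad N_k(x-x^*)\le2\eta'+\eta'\|x-x^*\|\le5\eta'.
$$
Replacing one argument at a time gives, for $3\le m\le k$,
$$
|T_m(x,\dots,x)-T_m(x^*,\dots,x^*)|\le m2^{m-1}N_k(x-x^*)\le\eta .
$$
So Lemma 4 applies to $x^TX$ and $x^{*T}X$, and
$$
y\ge\mu^T\rho^*+\frac w{\kappa_c}\Big(v\Big(x^{*T}X,\frac{\kappa_c}{1+\eta}\Big)-3\delta'\Big)\ge y^*-\frac{3\delta'w}{\kappa_c}\ge y^*-\delta\theta\|\rho^*\| .
$$
The total failure probability is at most $3/10$. ∎

**Remark 2.** The exponent in Theorem 3 depends on $\epsilon$ and $\delta$ through a compactness argument, and we do not estimate it. With Klartag's earlier bound $C_P=O(\ln n)$ [15] in place of [4], the same algorithm runs in quasi-polynomial time.

### 4.2 DRCCMDP below the critical radius

**Theorem 4.** *Fix $\epsilon\in(0,1/2]$ and $0<\kappa_0<\sqrt3\,\epsilon^2$. There is $\delta>0$ such that it is NP-hard to approximate $y^*$ within $\delta\theta\|\rho^*\|$ on instances with $\kappa\ge\kappa_0$. This holds for every discount factor, with at most two actions per state, and with $\nu$ the product of a linear density on $[0,1]$ and a normal distribution.*

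*If $\epsilon\le1/3$ and $\kappa_0<\sqrt3\,\epsilon^2/(1+3\epsilon)$, the same holds on instances with $\theta\ge\kappa_0\|\Sigma\|^{1/2}$.*

*Proof. Step 1: a return that benefits from noise.* Choose rational numbers $\beta\in(0,1]$ and $\theta$ such that
$$
\frac{\kappa_0}{\sqrt{12}}<\theta<\frac{\epsilon^2}{2(1+\beta)} .
$$
For the first assertion take $\beta$ small, and for the second take $\beta=3\epsilon$. Put $\lambda=\epsilon/(4\beta)$.

Let $Y$ have density $1+\beta(1-2u)$ on $[0,1]$. It is log-concave, and its variance is at most $1/12$. Write $F=F_Y$, $q=q_\epsilon(Y)$ and $y_0=v(Y,\theta)$. The density is at most $1+\beta$, so $B_Y(0)\ge\epsilon^2/(2(1+\beta))>\theta$. Hence $0<y_0<q<1$.

Put $A=\beta(q-y_0)$ and $D=\epsilon-F(y_0)$. Since $F$ is concave on $[0,1]$, we have $\theta\le D(q-y_0)/2<\epsilon(q-y_0)/2$. This says that $A\lambda>\theta/2$. Fix a rational $\zeta\in(0,1)$ with $A\lambda(1-\zeta)\ge\theta/2$.

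As $s\to0^+$, the distribution function of $Y+\sqrt sG$ equals $F-\beta s+o(s)$, uniformly on compact subsets of $(0,1)$. Therefore
$$
B_{Y+\sqrt sG}(y)=\theta+As-D(y-y_0)+o(s+|y-y_0|).
$$
By continuity of $v$, it follows that as $s,d\to0^+$,
$$
v(Y+\sqrt sG,\theta+d)=y_0+\frac{As-d}D+o(s+d). \tag{10}
$$

*Step 2: the reduction.* Let $(V,E)$ be a cubic graph with $N$ vertices and maximum cut size $M$. It is NP-hard to approximate $M/N$ within some absolute additive constant [1]. By taking disjoint copies, we may assume that $N$ is a perfect square. For a small rational constant $t>0$, put $w=t/\sqrt N$ and $c=1/(1+Nw)$.

The MDP has a state $s_0$ with one action and initial probability $c$. Each vertex $u$ is a state with two actions and initial probability $cw$. All states are absorbing. The occupation measures are thus $\rho=c(1,wx)$, where $x=(x_u)_{u\in V}$ and each $x_u$ is a probability vector in $\mathbb R^2$.

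Define the symmetric matrix $\Lambda$ by
$$
x^T\Lambda x=\frac16\sum_{\{u,u'\}\in E}\|x_u-x_{u'}\|^2,\qquad x\in\mathbb R^{2N}.
$$
Then $0\preceq\Lambda\preceq I$. The reward at $s_0$ is $Y$. The other rewards form an independent centred normal vector with covariance $\Sigma'=\lambda((1-\zeta)I+\zeta\Lambda)$.

The return of $\rho$ is distributed as $c(Y+\sqrt sG)$, where $s=w^2x^T\Sigma'x\le\lambda t^2$. Also $\theta\|\rho\|=c(\theta+d)$, where $d=\theta w^2\|x\|^2/2+O(t^4)$. By (10), the guaranteed value of $\rho$, divided by $c$, equals
$$
y_0+\frac{t^2}{DN}\Big[\Big(A\lambda(1-\zeta)-\frac\theta2\Big)\|x\|^2+A\lambda\zeta\,x^T\Lambda x\Big]+o(t^2),
$$
uniformly in the graph and in $x$.

The bracket is convex in $x$, so a deterministic policy maximizes it. For such a policy $\|x\|^2=N$, and $x^T\Lambda x$ is one third of the size of the corresponding cut. Hence
$$
y^*/c=y_0+t^2\big(A_1+A_2M/N\big)+o(t^2),
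$$
where $A_1$ and $A_2>0$ depend on neither $t$ nor the graph. For $t\le1$ we have $\|\rho^*\|\le2c$. Choose first $t$ and then $\delta$ small enough. An approximation of $y^*$ within $\delta\theta\|\rho^*\|$ then determines $M/N$ within the required constant.

Finally, $\kappa\ge\theta/\sqrt{1/12+\lambda t^2}\ge\kappa_0$ for small $t$. If $\beta=3\epsilon$, then $\lambda=1/12$ and $\|\Sigma\|\le1/12$, so $\theta\ge\kappa_0\|\Sigma\|^{1/2}$. ∎

**Remark 3.** Kullback–Leibler ambiguity has no such threshold. For a fixed radius it gives a nominal chance constraint at a level $\epsilon'\in(0,\epsilon)$ that does not depend on $\nu$ [14]. For the variable $Y$ above, $q_{\epsilon'}(Y+\sqrt sG)=q_{\epsilon'}(Y)+A's+o(s)$ with $A'>0$. Step 2 then shows that computing the optimal value is NP-hard for every radius.

## 5 Machine replacement problem

In the machine replacement model of [7, 21], the reward is a known revenue minus a random maintenance cost. Such costs are nonnegative and usually skewed. Our results allow any jointly log-concave cost vector. Examples are a multivariate normal vector truncated to the nonnegative orthant, and an invertible linear image of independent gamma variables with shape at least one.

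The covariance matrix used in [21] satisfies $I\preceq\Sigma\preceq29I$, and the radius there is $\theta=0.01$. For any log-concave nominal distribution with this covariance, (2) gives $\kappa\ge0.0018$. So Theorems 1 and 2 apply for $\epsilon\le0.007$, and Theorem 3 applies for $\epsilon\le0.03$. At the risk level $\epsilon=0.1$ used in [21], this radius is below the critical one.

A radius of order $\epsilon^2$ changes the guaranteed return only slightly when $\epsilon$ is small. Suppose that the return $Y$ of a policy is a constant minus an exponential cost with standard deviation $\sigma$, and let $r=33\epsilon^2\sigma$. Then
$$
v(Y,r)=q_\epsilon(Y)-d\sigma,\qquad\text{where}\quad d-1+e^{-d}=33\epsilon .
$$
Thus $d\sim\sqrt{66\epsilon}$ as $\epsilon\to0$. In contrast, the usual conditional value-at-risk approximation certifies at most the tail mean $q_\epsilon(Y)-\sigma$. In this example it loses almost a full standard deviation, which the exact reformulation (5) recovers.

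## 6 Conclusions

We studied the DRCCMDP for a 1-Wasserstein ball with unrestricted support around a log-concave distribution. For fixed $\epsilon\le1/2$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the instances with $\kappa\ge\kappa_0$ admit a randomized polynomial-time approximation scheme exactly when $\kappa_0\ge\sqrt3\epsilon^2$. For $\epsilon\le1/10$ and $\kappa\ge33\epsilon^2$, the problem is a one-parameter family of convex programs and the scheme is fully polynomial.

We have not optimized the constant $33$. We do not know whether a fully polynomial scheme exists down to the critical radius. Balls whose members must have nonnegative support are not covered, although our solutions remain feasible for them.

## Appendix A. Proof of Lemma 2

Rescale $z$ so that the log-concave density $\pi(z)=f(0,z)/g(0)$ has variance one. Its mean is zero by (6). Define
$$
m(z)=\int_z^\infty s\,\pi(s)\,ds,\qquad h(z)=z^2\pi(z)+2m(z).
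$$
Then $m>0$, $h'=z^2\pi'$ and $\int h=3$. Moreover $h$ decays exponentially at $\pm\infty$.

*Step 1: transport.* Put $A=g(b)/g(0)$. Let $T:\mathbb R\to\mathbb R$ be the increasing $C^1$ bijection that maps the probability density $z^2\pi(z)$ to the density $f(b,\cdot)/g(b)$. Thus
$$
f(b,T(z))\,T'(z)=g(b)\,z^2\pi(z).
$$
Apply the tangent inequality for the concave function $\ln f$ at $(0,z)$ to the point $(b,T(z))$. For $z\ne0$ it gives
$$
\ln A+\ln\frac{z^2}{T'}\le b\,\frac{\partial_tf(0,z)}{f(0,z)}+(T-z)\frac{\pi'}\pi .
$$
The inequality $\ln w\ge1-1/w$, with $w=z^2\pi/(T'h)$, gives
$$
\ln\frac{z^2}{T'}\ge\ln\frac h\pi+1-\frac{T'h}{z^2\pi}.
$$
Combine the two inequalities and multiply by $z^2\pi$. This yields
$$
z^2\pi\Big(\ln A+1+\ln\frac h\pi\Big)\le\frac b{g(0)}\,z^2\partial_tf(0,z)+(Th)'-zh'. \tag{11}
$$

The map $T$ is square-integrable with respect to $z^2\pi$, and $\pi'/\pi$ grows at most linearly. Hence $\int|Th'|<\infty$ by the Cauchy–Schwarz inequality. For large $z$, monotonicity of $T$ gives
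$$
0\le T(z)h(z)\le\int_z^\infty T|h'|\longrightarrow0 .
$$
The same argument applies at $-\infty$. Since $h/\pi\ge z^2$, the left side of (11) is bounded below by an integrable function. We may therefore integrate (11) over $\mathbb R$. Using (6) and $-\int zh'=3$, we obtain
$$
\ln A\le2+\int z^2\pi\ln\frac\pi h .
$$
Jensen's inequality for the probability density $z^2\pi$ now gives
$$
A\le e^2\int\frac{z^2\pi(z)}{h(z)}\,\pi(z)\,dz. \tag{12}
$$

*Step 2: comparison with the exponential distribution.* Let $Z$ have density $\pi$ and distribution function $\Pi$. By (F1), the function $\chi=-\ln(1-\Pi)$ is convex and $\chi(0)\le1$. The variable $\chi(Z)$ is standard exponential.

Fix $z<0$, and put $u=\chi(z)$ and $k=\chi'(z)>0$. Then $\pi(z)=ke^{-u}$, and convexity gives $\chi(s)\ge u+k(s-z)$ for all $s$. Taking $s=0$ shows that $k|z|\le1-u$. In particular, $u<1$. Using the same inequality for $z-u/k\le s\le z$, we get
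$$
m(z)=|z|\,\Pi(z)+\int_{-\infty}^z\Pi(s)\,ds\ge|z|(1-e^{-u})+\frac{u-1+e^{-u}}k .
$$
Divide by $z^2\pi(z)$. Both numerators below are nonnegative, so $k|z|\le 1-u$ gives
$$
\frac{m(z)}{z^2\pi(z)}\ge\frac{e^u-1}{k|z|}+\frac{1-(1-u)e^u}{(kz)^2}\ge\frac u{(1-u)^2}.
$$
Therefore
$$
\frac{z^2\pi(z)}{h(z)}\le\frac{(1-u)^2}{1+u^2}\le(1-u)^2 .
$$
The half-line $z<0$ thus contributes at most $\int_0^1(1-u)^2e^{-u}\,du=1-2/e$ to the integral in (12). By reflection, the same bound holds for $z>0$. Hence $A\le2e^2(1-2/e)=2e(e-2)$. ∎

## Appendix B. Proof of Lemma 5

Write $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor. Let $\Psi(z)=\ln\mathbb Ee^{z^TX}$, which is analytic near $0$. Define symmetric tensors $P_j(x)$, the Appell polynomials of $X$, by
$$
e^{z^Tx-\Psi(z)}=\sum_{j\ge0}\frac1{j!}\langle P_j(x),z^{\otimes j}\rangle .
$$
Then $P_0=1$ and $\mathbb EP_j(X)=0$ for $j\ge1$. For a symmetric tensor $B$ of order $j$, we have $\partial_i\langle P_j,B\rangle=j\langle P_{j-1},B(e_i,\cdot)\rangle$. Induction using (8) gives
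$$
\mathbb E\langle P_j(X),B\rangle^2\le C_P^{\,j}(j!)^2\|B\|_F^2. \tag{13}
$$
Symmetrization does not increase $\|\cdot\|_F$. So it suffices to use symmetric test tensors in the two norm bounds below.

Let $M_j$ be $T_{j+1}$ regarded as an $n\times n^j$ matrix. Expanding $\mathbb E[Xe^{z^TX-\Psi(z)}]=\nabla\Psi(z)$ gives $T_{j+1}=\mathbb E[X\otimes P_j(X)]$. Since $X$ has identity covariance, (13) and the Cauchy–Schwarz inequality yield
$$
\|M_j\|\le j!\,C_P^{j/2}. \tag{14}
$$

Next, let $W$ be a symmetric matrix and let $B$ be a symmetric tensor of order $j\ge1$, with $\|W\|_F=\|B\|_F=1$. Expand the identity
$$
\mathbb E[XX^Te^{z^TX-\Psi(z)}]=\nabla^2\Psi(z)+\nabla\Psi(z)\nabla\Psi(z)^T
$$
and use $T_1=0$. This gives
$$
\langle T_{j+2},W\otimes B\rangle=\mathbb E\big[(X^TWX)\langle P_j(X),B\rangle\big]-\sum_{i=1}^{j-1}\binom ji\langle M_i^TWM_{j-i},B\rangle .
$$
By (8), $\operatorname{Var}(X^TWX)\le4C_P$. Since $P_j(X)$ is centred, the expectation is at most $2\,j!\,C_P^{(j+1)/2}$ in absolute value. By (14), each term of the sum is at most $j!\,C_P^{j/2}$ in absolute value. Hence $T_{j+2}$, regarded as an $n^2\times n^j$ matrix, has norm at most $(j+1)!\,C_P^{(j+1)/2}$.

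Fix $m\ge3$, and let $B_i=T_m(e_i,\cdot)$, an $n\times n^{m-2}$ matrix. The numbers $\|\sum_iB_iB_i^T\|^{1/2}$ and $\|\sum_iB_i^TB_i\|^{1/2}$ are the norms of $T_m$ as an $n\times n^{m-1}$ matrix and as an $n^2\times n^{m-2}$ matrix, respectively. Both are at most $\omega_m=(m-1)!\,C_P^{(m-1)/2}$.

The inequality for matrix Gaussian series [24, Theorem 4.1.1] bounds $\mathbb E\|\sum_i\Gamma_iB_i\|$ by the larger of these two numbers times $\sqrt{2\ln(n+n^{m-2})}$. Thus
$$
\mathbb E\|T_m(\Gamma,\cdot)\|\le\omega_m\sqrt{2m\ln n}.
$$
Summing over $3\le m\le k$ proves the lemma. ∎
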